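# Discretizing and clustering interaction data from linearly many records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Records of pairwise interactions are commonly turned into a collection of graphs by binning time and contracting vertices. We show that both choices can be made from a number of records that is linear in the size of the network. Suppose that $T$ Poisson graphs on $n$ vertices are mixtures of $r$ random dot product motifs of dimension $d$. We give a polynomial-time procedure that recovers their intensities to relative $\ell_1$ error $\varepsilon$ from $O((r^2dn+rT)/\varepsilon^2)$ records. The bound has no logarithmic factor and needs no condition on degrees, eigenvalues or incoherence. The term $rT$ is necessary for every procedure, and the term $r^2dn$ is matched by a low-degree lower bound. From the estimate we obtain a vertex contraction that satisfies an oracle inequality, a data-driven bandwidth, and the number of clusters. We also determine, within the low-degree framework, which signatures of generalized random dot product graphs allow a linear number of records.

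*Keywords:* Model Selection, Network Analysis, Random Dot Product Graphs, Tensor Estimation, Vertex Contraction

## 1 Introduction

Interaction data are lists of records $(s,i,j)$, each saying that vertex $i$ met vertex $j$ at time $s$. Before analysis, time is usually cut into $T$ periods, and the $n$ vertices are often merged into groups. Lee et al. (2014) asked how these choices should be made when the aim is to cluster the resulting graphs. They modeled each graph as a Poisson mixture of $r$ recurring motifs and factorized the $n^2\times T$ matrix of counts. They left the choice of vertex contraction as an open problem.

The difficulty is that a good contraction depends on the motifs, while the purpose of contracting is to make the motifs learnable. The question is therefore how many records, say $N$, are needed to learn the motifs without a contraction.

For a single low-rank matrix, Jain and Orlitsky (2020) showed that a number of records linear in the longer side suffices, with no further assumption. For the matrix of counts, that side has length at least $n^2$. Treating the data as a tensor leads to a computational barrier. In a multilayer block model, about $n\sqrt T$ records suffice in polynomial time (Lei and Lin, 2023), and Lei, Zhang and Zhu (2024) gave low-degree evidence that this cannot be improved.

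The barrier can be avoided when the sum of the graphs displays the whole latent space, as it does for assortative layers with common communities (Paul and Chen, 2020). Jing et al. (2021) and Lyu, Li and Xia (2023) cluster graphs in mixtures of block models by starting from this sum, and the latter obtain the sharp error exponent. These results assume well-conditioned and balanced blocks, a lower bound on the smallest non-zero singular value of the sum, $T=O(n)$, and $N$ at least $n$ times a power of $\log n$. The $\ell_1$ guarantees of Tang et al. (2026) for low-rank probability tensors also rest on a singular value condition. Such conditions can be costly even in simple cases.

**Example 1.** Let $u,v\in\{\pm1\}^n$ be orthogonal to each other and to $\mathbf 1$. Consider two equally frequent motifs
$$W_\pm=n^{-2}\Big(\mathbf 1\mathbf 1^\top+\tfrac14(u\pm\varepsilon v)(u\pm\varepsilon v)^\top\Big),\qquad 0<\varepsilon\le 1.$$
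Their $\ell_1$ distance is $\varepsilon/2$. In the expected sum of the graphs, the direction $v$ has eigenvalue $\varepsilon^2N/(4n)$. This exceeds the noise level $\sqrt{N/n}$ only when $N\gtrsim n/\varepsilon^4$. If $v$ is missed, projecting the rows and columns onto the span of $\mathbf 1$ and $u$ makes the motifs identical. Nevertheless, Theorem 4.3 clusters these graphs from $O((n+T)/\varepsilon^2)$ records. $\Box$

Our main result is that random dot product motifs need none of these conditions and meet no barrier at $n\sqrt T$. The reason is that their intensities are positive semidefinite. If the sum is small on a subspace, the restrictions of the individual graphs to that subspace cannot cancel, so they are small too. What remains of each graph has at least one side in a space that the sum does reveal, and it can be estimated by matrix methods.

The set of matrices with one side in a given space is the tangent space familiar from matrix completion (Candès and Recht, 2009). Positive semidefinite moments are used for a related dimension reduction in Gaussian mixtures (Vempala and Wang, 2004; Tuan and Hiep, 2026). Our use of Grothendieck factorization for sparse counts follows Le, Levina and Vershynin (2017) and Jain and Orlitsky (2020).

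Section 2 collects the tools, and Section 3 describes the model. Section 4 states the estimation theorem, its consequences for discretization and clustering, and the lower bounds. Proofs and an algorithm listing are in the appendices.

## 2 Background Materials

For any array $x$, let $\|x\|_1$ be the sum of the absolute values of its entries. For an array $w$ of positive weights, put $|w|=\sum_c w_c$ and $\|x\|_w^2=\sum_c x_c^2/w_c$. Increasing the weights decreases this norm, and
$$\|x\|_1\le |w|^{1/2}\|x\|_w.\tag{1}$$
The *leverage* of coordinate $c$ in a subspace $\mathcal V$ is
$$\ell_c(w)=\max\{x_c^2/w_c: x\in\mathcal V,\ \|x\|_w\le1\}.$$
For a $w$-orthonormal basis $(h^a)$ of $\mathcal V$, it equals $\sum_a (h^a_c)^2/w_c$. Hence the leverages sum to $\dim\mathcal V$, and the $w$-orthogonal projection of the unit vector $e_c$ onto $\mathcal V$ has squared norm $\ell_c/w_c$.

Next, for vectors $\xi=(\xi_1,\dots,\xi_p)$ in a Euclidean space, put
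$$\|\xi\|_\pm=\max_{s\in\{\pm1\}^p}\Big\|\sum_i s_i\xi_i\Big\|.$$
The little Grothendieck theorem (Pisier, 2012, Section 5) gives a probability vector $\pi^*$ such that
$$\Big\|\sum_i x_i\xi_i\Big\|^2\le 2\|\xi\|_\pm^2\sum_i\pi_i^*x_i^2\qquad\text{for all }x\in\mathbb R^p.\tag{2}$$
If the $\xi_i$ span at most $k$ dimensions, then (2) bounds the squared Frobenius norm of the matrix with columns $\xi_i/\sqrt{\pi_i^*}$ by $2k\|\xi\|_\pm^2$. By Cauchy–Schwarz,
$$\sum_i\|\xi_i\|\le\sqrt{2k}\,\|\xi\|_\pm.\tag{3}$$

We also use minimum distance selection (Devroye and Lugosi, 2001, Chapter 6). Given candidates $P^a$ for the mean $P$ of an array $G$, let $f_{bc}=\operatorname{sign}(P^b-P^c)$, and let $\widehat a$ minimize $\max_{b,c}|\langle f_{bc},P^a-G\rangle|$. Then
$$\|P^{\widehat a}-P\|_1\le3\min_a\|P^a-P\|_1+2\max_{b,c}|\langle f_{bc},G-P\rangle|.\tag{4}$$

Lastly, let the entries of $G$ be independent Poisson$(\lambda)$ variables under $\mathbb Q$. Under $\mathbb P$, let their means be $\lambda(1+\theta_c)$, where $\theta$ is drawn from a prior. The degree-$D$ advantage is
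$$\mathrm{Adv}_D=\sup_{\deg f\le D}\frac{\mathbf E_{\mathbb P}f}{(\mathbf E_{\mathbb Q}f^2)^{1/2}}.$$
The $k$th orthonormal Charlier polynomial has mean $(\sqrt\lambda\,\theta_c)^k/\sqrt{k!}$ under Poisson$(\lambda(1+\theta_c))$. With $\theta'$ an independent copy of $\theta$, this gives (cf. Kunisky, 2021)
$$\mathrm{Adv}_D^2=\sum_{m=0}^D\frac{\mathbf E Z^m}{m!},\qquad Z=\lambda\langle\theta,\theta'\rangle.\tag{5}$$
Bounded advantage at degrees well above $\log n$ is standard evidence that no polynomial-time test has vanishing level and non-vanishing power. It is not a proof of computational hardness.

## 3 A collection of Poisson graphs

We use the sampling model of Lee et al. (2014). The counts $G_{ij}(t)$, for $1\le i,j\le n$ and $1\le t\le T$, are independent Poisson variables. The $n^2\times T$ matrix $X$ has the vectorized graphs as its columns. We assume that each $P_t=\mathbf E\,G(t)$ is symmetric, and we write
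$$P=(P_1,\dots,P_T),\qquad \overline P=\sum_tP_t,\qquad \lambda_t=\|P_t\|_1,\qquad N=\sum_t\lambda_t>0.$$
Let $r$ be any upper bound on the rank of $\mathbf EX$. Let $K$ be the dimension of the space spanned by the columns of all the $P_t$. If every $P_t$ is a mixture of the same $r$ motifs, each of rank at most $d$, then $K\le rd$.

Three conventions apply throughout.

*First*, we fix $\gamma\in(0,1)$, and "with confidence" means with probability at least $1-\gamma$. The constants $C,c>0$, including those in our procedures, depend on $\gamma$ only. Each proof intersects a bounded number of events, to which we allot suitable shares of $\gamma$.

*Second*, dividing the records at random into a fixed number of parts gives independent copies of the data, with $P$ divided by that number. This changes only constants, so we use a bounded number of independent copies freely.

*Third*, running times count arithmetic operations and singular value decompositions. They are polynomial in $n$, $T$ and the number of records.

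## 4 Main results

### 4.1 Overview

Sections 4.2 and 4.3 concern graphs that satisfy the following condition. Section 4.4 gives lower bounds, and Section 4.5 examines how far the condition can be relaxed.

**Condition 1.** Each $G(t)$ is a random dot product Poisson graph, that is, each $P_t$ is positive semidefinite. $\Box$

The condition is preserved by mixing motifs, by aggregating over time and by contracting vertices.

### 4.2 On Recovering the Intensities from Linearly Many Records

The procedure has two stages. The first thresholds the singular values of the summed graph and yields a subspace $\mathcal U\subset\mathbb R^n$. The second projects each $G(t)$ onto
$$\mathcal L=\{A+B^\top:\ \text{the columns of the $n\times n$ matrices $A$ and $B$ lie in }\mathcal U\}$$
and thresholds the singular values of the projected collection. Both stages use weights learned from the data. We never need $\mathcal U$ to be close to the true latent space.

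**Theorem 4.1.** *Under Condition 1, a polynomial-time procedure that is given none of $r,K,N$ returns non-negative $\widehat P$ such that, with confidence,*
$$\frac{\|\widehat P-P\|_1}{N}\le C\varrho,\qquad \varrho:=\sqrt{\frac{r(nK+T)}{N}}.$$

For $r$ motifs of dimension $d$, relative error $\varepsilon$ thus takes $O((r^2dn+rT)/\varepsilon^2)$ records. When $T=n$ and $r,d,\varepsilon$ are fixed, this is a bounded number of records per graph.

### 4.3 Criteria for Vertex Contraction, the Number of Clusters and the Bandwidth

A contraction is given by a partition matrix $J$, whose rows are the indicators of the groups. It replaces $G(t)$ with $JG(t)J^\top$. We measure what it loses by
$$\mathcal E(J)=\frac1N\min_{\Theta\ge0,\ J\Theta=I}\ \sum_t\big\|P_t-\Theta\,(JP_tJ^\top)\,\Theta^\top\big\|_1 .$$
Here $\Theta$ is a rule, the same at all times, that sends a group to a random member. A small value means that every contrast between periods survives the contraction. Indeed, for $|c_t|\le1$,
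$$\Big\|J\Big(\sum_tc_tP_t\Big)J^\top\Big\|_1\ge\Big\|\sum_tc_tP_t\Big\|_1-N\mathcal E(J).$$
Let $\mathcal E_m^*$ be the least loss among contractions with at most $m$ groups.

**Theorem 4.2.** *Under Condition 1, one can compute in polynomial time contractions $\widehat J_m$ with at most $m$ groups such that, with confidence, simultaneously for all $m\le n$,*
$$\mathcal E(\widehat J_m)\le112\,\mathcal E_m^*+C\varrho .$$
*Moreover, $\mathcal E_m^*\le12\,m^{-1/K}$, whatever the values of $n$ and $T$.*

This answers the contraction problem of Lee et al. (2014) for random dot product motifs under $\ell_1$ loss. Our next result selects the number of clusters. It does not need the motifs to be linearly independent or the non-negative factorization to be unique.

**Theorem 4.3.** *Let $P_t=\lambda_tW_{z(t)}$, where $W_1,\dots,W_r$ are positive semidefinite probability matrices of rank at most $d$. Suppose that they are $\Delta$-separated in $\ell_1$ and that each carries mass at least $\alpha N$. Put $\varrho_r=\sqrt{r(nrd+T)/N}$.*

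*There is a polynomial-time procedure, given only $d$, with the following property. If $\varrho_r\le c\alpha\Delta$, then with confidence it returns exactly $r$ clusters, and after relabeling,*
$$\frac1N\sum_t\lambda_t\mathbf 1\{\widehat z(t)\ne z(t)\}\le \frac{C\varrho_r}{\Delta}.$$

To choose the bandwidth, we drop the assumption that periods are given. Let the records form a Poisson process with intensity $p_s(i,j)\Lambda(ds)$, where $\Lambda$ is an unknown atomless measure on $[0,1]$ of mass $N\ge16$. Assume that the $p_s$ are positive semidefinite probability matrices spanning at most $r$ dimensions, and that their columns span $K$ dimensions. Let $s\mapsto p_s$ be right-continuous, with total variation $V$ in $\ell_1$. This covers both gradual drift and abrupt switching.

**Theorem 4.4.** *A polynomial-time procedure, given only the records, chooses periods and an estimate $\widehat p_s$ constant on each period such that, with confidence,*
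$$\frac1N\int\|\widehat p_s-p_s\|_1\,\Lambda(ds)\le C\sqrt{\frac{rnK+\log\log N}{N}}+C\Big(\frac{rV}{N}\Big)^{1/3}.$$

### 4.4 On Optimality of the Number of Records

In the low-degree statements, $\mathbb Q$ has the constant intensity $P^0$, all of whose entries equal $\lambda=N/(n^2T)$.

**Theorem 4.5.**

*(a) Let $r\le\min\{n,T\}$ and $d\le n/2$. Consider collections of mass at most $N$ that are non-negative mixtures of $r$ random dot product motifs of dimension $d$. The minimax value of $\mathbf E\|\widehat P-P\|_1/N$ is, up to absolute constants,*
$$\min\big\{1,\sqrt{r(nd+T)/N}\big\}.$$

*(b) Fix $r\ge1$, $d\ge2$ and $0<\varepsilon\le1/2$. There is a prior on collections built from $r$ random dot product motifs of dimension $d$, with $\|P-P^0\|_1\ge2\varepsilon N/3$ and with $\|P\|_1/N\to1$ in probability as $n\to\infty$, for which the following holds. If $N\le c\,r^2dn/\varepsilon^2$, where $c$ is absolute, then*
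$$\mathrm{Adv}_D^2\le2\cdot5^{r^2d^2}\qquad\text{for all }D\le c_{r,d}\min\{n,T\}.$$

*(c) Let $P_t=(N/T)W_{z(t)}$, with independent uniform labels in $\{1,2\}$ and probability matrices whose entries are at most $\beta/n^2$. Every clustering rule that is invariant in law under permutations of the rows of $X$ has expected Rand index at most $1/2+\beta N^2/(n^2T)$.*

Part (b) bears on estimation through the validation argument of Ding et al. (2025); see also Li (2026). Given $\widehat P$ and a fresh copy $G$, consider the statistic $\langle\operatorname{sign}(\widehat P-P^0),G-P^0\rangle$. Its conditional variance is $O(N)$. Its mean is zero under $\mathbb Q$, and is at least $\varepsilon N/2$ under the prior whenever $\|\widehat P-P\|_1\le\varepsilon N/12$. An estimator of that accuracy therefore yields a test with vanishing level as $N\to\infty$.

Parts (a) and (b) thus indicate that $(r^2dn+rT)/\varepsilon^2$ is the correct order for polynomial time, including its dependence on $r$ and $d$. The extra factor $r$ over the minimax rate is of Kesten–Stigum type (cf. Hopkins and Steurer, 2017). For bounded $r$, Theorem 4.1 is minimax optimal without any conjecture.

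Part (c) applies to singular value thresholding and non-negative factorization of the uncontracted matrix $X$. Such methods need order $n\sqrt T$ records to do better than chance, whatever their running time.

### 4.5 A Dichotomy for Generalized Random Dot Product Graphs

Suppose instead that each $P_t$ has at most $a\ge1$ positive and at most $b\ge0$ negative eigenvalues (cf. Rubin-Delanchy et al., 2022). Then $K\le r(a+b)$, and Condition 1 is the case $b=0$.

**Theorem 4.6.**

*(a) If $a=1$, a polynomial-time procedure returns non-negative $\widehat P$ such that, with confidence, $\|\widehat P-P\|_1/N\le CK\sqrt{r(n+T)/N}$.*

*(b) If $a\ge2$, $b\ge1$ and $0<\varepsilon\le1$, there is a prior with $r=2$ and $\|P-P^0\|_1=\varepsilon N$ such that $\mathrm{Adv}_D^2\le2$ whenever $N\le c\,n\sqrt{T/D}/\varepsilon^2$.*

Part (b) is a Poisson version of the bound of Lei, Zhang and Zhu (2024). For fixed $r\ge2$ and fixed signature, $O(n+T)$ records therefore suffice in polynomial time if $b=0$ or $a=1$. Every other signature meets the low-degree barrier.

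## 5 Conclusion

For random dot product motifs, the intensities, a near-optimal contraction and the number of clusters can all be found in polynomial time from a linear number of records. The bandwidth can be chosen from the data as well. The summed graph need not identify the latent space. It only has to control the part of each graph that the procedure discards.

The computational lower bounds are statements about low-degree polynomials. We have not optimized the constants or studied the procedure numerically. As in Lee et al. (2014), the model includes the diagonal counts, and treating unobserved diagonals without assumptions on the degrees would need a further argument.

## Appendix A. Proof of Theorem 4.1

We begin with three lemmas.

**Lemma A.1.** *Let $X_1,\dots,X_p$ be arrays on a common index set, all of whose entries are independent Poisson variables, and let $\delta=\sum_i\mathbf EX_i$. Fix weights $w$ and a subspace $\mathcal V$ with $w$-orthogonal projection $\Pi$. Then $\xi_i=\Pi(X_i-\mathbf EX_i)$ satisfies, in the norm $\|\cdot\|_w$,*
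$$\mathbf E\|\xi\|_\pm\le\sqrt p+2\|(\delta-w)_+\|_w+2\Big(\sum_c\frac{\delta_c\ell_c(w)}{w_c}\Big)^{1/2}.$$

*Proof.* We have $\|\xi\|_\pm=\sup_h\sum_i|\langle h,\xi_i\rangle_w|$, where $h$ ranges over the unit ball of $\mathcal V$. Let $\epsilon_i$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991, Chapters 4 and 6) give
$$\mathbf E\|\xi\|_\pm\le\sup_h\sum_i\mathbf E|\langle h,X_i-\mathbf EX_i\rangle_w|+2\,\mathbf E\Big\|\sum_i\epsilon_i\xi_i\Big\|_w .$$
The last norm has second moment $\sum_c\delta_c\ell_c/w_c$.

For the first term, thin each entry to write $X_i=X_i'+X_i''$, where the two Poisson parts have total means $\min(\delta,w)$ and $(\delta-w)_+$. The variances of the $\langle h,X_i'\rangle_w$ sum to at most $\sum_ch_c^2/w_c\le1$, so this part contributes at most $\sqrt p$. By the triangle inequality, the other part contributes at most
$$2\sum_c(\delta_c-w_c)_+|h_c|/w_c\le2\|(\delta-w)_+\|_w.\qquad\Box$$

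The next lemma replaces the row deletion of Jain and Orlitsky (2020) by reweighting.

**Lemma A.2.** *Given vectors $a=(a_1,\dots,a_p)$ and $\tau>0$, one can compute in polynomial time vectors $\widehat a$ and a probability vector $\pi\ge1/(2p)$ with two properties.*

*(i) The matrix with columns $(a_i-\widehat a_i)/\sqrt{\pi_i}$ has operator norm at most $8\tau$.*

*(ii) If $\|a-m\|_\pm\le\tau$ for some $m$ of rank at most $k$, then $\operatorname{rank}\widehat a\le2k$ and $\|\widehat a-m\|_\pm\le9\tau$.*

*Proof.* Start with uniform $\pi$, put $\eta=1/(4p)$, and repeat the following step $\lfloor p\log p\rfloor+1$ times. Let $A_\pi$ have columns $a_i/\sqrt{\pi_i}$. Let $H$ project onto its right singular vectors with singular value above $8\tau$, and let $\widehat k=\operatorname{rank}H$. Record $\pi$ and the columns $\widehat a_i=\sqrt{\pi_i}(A_\pi H)_i$. Stop if $\widehat k=0$. Otherwise put $g_i=H_{ii}/\widehat k$ and replace $\pi$ by
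$$\pi_i'=(1-2\eta)\pi_i+\eta g_i+\eta/p.$$
Return the record with the least $\widehat k$.

The update preserves $\pi\ge1/(2p)$, and every record satisfies (i). Property (i) implies $\|a-\widehat a\|_\pm\le8\tau$, so only the rank bound remains.

Let $\pi^*$ be given by (2) for $a-m$, and consider a step with $\widehat k>2k$. The range of $H$ contains a subspace of dimension at least $\widehat k/2$ on which the matrix with columns $m_i/\sqrt{\pi_i}$ vanishes. Each unit vector $y$ in this subspace satisfies
$$64\tau^2\le\|A_\pi y\|^2\le2\tau^2\sum_i\pi_i^*y_i^2/\pi_i.$$
Summing over an orthonormal basis gives $\sum_i\pi_i^*g_i/\pi_i\ge16$. Since $2\eta\le1/2$ and $\eta g_i/\pi_i\le1/2$,
$$\log(\pi_i'/\pi_i)\ge\log(1-2\eta)+\log(1+\eta g_i/\pi_i)\ge-4\eta+\eta g_i/(2\pi_i).$$
The potential $\sum_i\pi_i^*\log\pi_i$ therefore increases by at least $4\eta=1/p$. It starts at $-\log p$ and is never positive, so some step has $\widehat k\le2k$. $\Box$

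The third lemma is the Lewis weight iteration of Cohen and Peng (2015), with a floor added.

**Lemma A.3.** *Given weights $w$ and a $k$-dimensional subspace, $O(\log\log(3|w|/\min w))$ iterations produce weights $\mu\ge w$ with $|\mu|\le3|w|$ and $\ell_c(\mu)\le4k\mu_c/|w|$ for every $c$.*

*Proof.* For $k=0$ take $\mu=w$. Otherwise start from $w$ and iterate
$$\Psi(\mu)_c=w_c+\big(|w|\,\mu_c\ell_c(\mu)/k\big)^{1/2}.$$
By Cauchy–Schwarz, $|\Psi(\mu)|\le|w|+\sqrt{|w||\mu|}$, so all iterates have mass at most $3|w|$.

The quantity $\mu_c\ell_c(\mu)$ is the maximum of $x_c^2$ over the unit ball of the subspace. It is increasing in $\mu$ and homogeneous of degree one. Hence $\Psi(\mu)\le\kappa\mu$ with $\kappa\ge1$ implies $\Psi(\Psi(\mu))\le\sqrt\kappa\,\Psi(\mu)$. Initially we may take $\kappa=3|w|/\min w$. After the stated number of iterations we have $\Psi(\mu)\le2\mu$, which gives the leverage bound. $\Box$

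We now analyze the two stages. The second stage relies on the fact that the weights in the next proposition are computed from the data.

**Proposition A.4.** *Let $Y^0$ and $Y$ be independent $p\times q$ Poisson matrices with common mean $M$ of rank at most $K$. Put $\omega_j=1+\sum_iY^0_{ij}$. Without knowing $K$, one can compute in polynomial time a matrix $\widehat M$ and weights $\mu$ with $|\mu|\le3$ such that, with confidence,*
$$\operatorname{rank}\widehat M\le2K,\qquad\|M-\widehat M\|_{\mu\omega^\top}^2\le CK(p+q).$$

*Proof.* Regard a matrix as the list of its rows, with the norm $\|\cdot\|_\omega$. Let $\delta_j=\sum_iM_{ij}$ and $\Xi=Y-M$. Since $\mathbf E[\delta_j/\omega_j]=1-e^{-\delta_j}\le1$ and $\mathbf E\omega_j=1+\delta_j$, we have $\mathbf E[(\delta_j-\omega_j)^2/\omega_j]\le1$. Apply Lemma A.1 with $\mathcal V=\mathbb R^q$, conditionally on $\omega$. It gives $\mathbf E\|\Xi\|_\pm\le\sqrt p+4\sqrt q$. So, with confidence, $\|\Xi\|_\pm\le\tau:=C\sqrt{p+q}$.

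Apply Lemma A.2 to $Y$ and $\tau$, obtaining $\widehat M$ and $\pi$. Then $\operatorname{rank}\widehat M\le2K$, and $R=M-\widehat M$ satisfies $\|R\|_\pm\le9\tau$. Apply Lemma A.3 to $\pi$ and the column space of $\widehat M$. It gives $\mu\ge\pi$ with $|\mu|\le3$ and $\ell_i(\mu)\le8K\mu_i$. Let $E$ be the $\mu$-orthogonal projection onto that column space, so that
$$R=ER+(I-E)M.$$

For the first term, take a $\mu$-orthonormal basis $(h^a)$ of the column space. By (2), applied to $R$,
$$\|ER\|^2_{\mu\omega^\top}=\sum_a\Big\|\sum_i\frac{h_i^a}{\mu_i}R_i\Big\|_\omega^2\le2(9\tau)^2\sum_i\pi_i^*\frac{\ell_i(\mu)}{\mu_i}\le CK\tau^2 .$$

For the second term, let $F$ act on the right as the $\omega$-orthogonal projection onto the row space of $M$. Then $M=(Y-\Xi)F$, and so
$$(I-E)M=(I-E)\big[(Y-\widehat M)F-\Xi F\big].$$
By Lemma A.2(i), and since $\operatorname{rank}F\le K$ and $\mu\ge\pi\ge1/(2p)$,
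$$\|(I-E)M\|_{\mu\omega^\top}\le8\tau\sqrt K+\Big(2p\sum_i\|(\Xi F)_i\|_\omega^2\Big)^{1/2}.$$
Given $\omega$, the last sum has mean $\sum_j\delta_j\ell_j(\omega)/\omega_j$, where the leverages now refer to the row space of $M$. By Markov's inequality, it suffices to show that this has mean at most $2K$.

Either $\ell_j$ vanishes identically, or $\ell_j(\omega)=g(\omega_j)$ with $g(x)=1/(1+b_jx)$. Here $b_j$ is the minimum of $\sum_{l\ne j}x_l^2/\omega_l$ over vectors in the row space with $x_j=1$, so it is independent of $\omega_j$. For $\zeta\sim\text{Poisson}(\delta_j)$,
$$\mathbf E\,\frac{\delta_j\,g(\zeta+1)}{\zeta+1}=\mathbf E\,[g(\zeta)\mathbf 1\{\zeta\ge1\}]\le2\,\mathbf E\,g(\zeta+1).$$
Summing over $j$ gives $\mathbf E\sum_j\delta_j\ell_j/\omega_j\le2\,\mathbf E\sum_j\ell_j\le2K$. $\Box$

**Proposition A.5.** *Fix a matrix $\widehat M$, weights $\nu\in\mathbb R^n$, and a subspace $\mathcal U$ with $\nu$-orthogonal projection $E$. Suppose that, for some $\chi\le\sqrt N$ and all signs $s_t$,*
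$$\|\overline P-\widehat M\|_{\nu\nu^\top}\le\chi,\qquad\Big\|(I-E)\Big(\sum_ts_tP_t\Big)(I-E)^\top\Big\|_{\nu\nu^\top}\le\chi.\tag{6}$$
*Given a fresh copy of the data and a threshold $\tau\ge C\sqrt{n\dim\mathcal U+T+\chi^2}$, one can compute $\widehat P$ in polynomial time such that, with confidence,*
$$\|\widehat P-P\|_1\le C(\sqrt N+|\nu|)\sqrt r\,\tau .$$

*Proof.* Put $\Omega^0=\widehat M_++\nu\nu^\top$, where the positive part is entrywise. By (1) and (6),
$$|\Omega^0|\le N+\chi|\nu|+|\nu|^2\le(\sqrt N+|\nu|)^2 .$$
Also $N\le\|\widehat M_+\|_1+\chi|\nu|\le|\Omega^0|+\chi|\Omega^0|^{1/2}$, which forces $|\Omega^0|\ge N/4$.

The space $\mathcal L$ of Section 4.2 has dimension at most $2n\dim\mathcal U$. Apply Lemma A.3 to $\Omega^0$ and $\mathcal L$, obtaining $\Omega$. Let $\Pi$ be the $\Omega$-orthogonal projection onto $\mathcal L$. Since $\Omega\ge\widehat M$ and $\Omega\ge\nu\nu^\top$ entrywise,
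$$\|(\overline P-\Omega)_+\|_\Omega\le\chi,\qquad\sum_{ij}\frac{\overline P_{ij}\ell_{ij}(\Omega)}{\Omega_{ij}}\le\frac{4N\dim\mathcal L}{|\Omega^0|}\le32\,n\dim\mathcal U .$$
By Lemma A.1, in the norm $\|\cdot\|_\Omega$,
$$\mathbf E\big\|(\Pi G(t)-\Pi P_t)_t\big\|_\pm\le\sqrt T+2\chi+12\sqrt{n\dim\mathcal U}.$$

For every matrix $A$, the difference $A-(I-E)A(I-E)^\top$ lies in $\mathcal L$. The second part of (6) therefore gives $\|(\Pi P_t-P_t)_t\|_\pm\le\chi$. Hence $\|(\Pi G(t)-P_t)_t\|_\pm\le\tau$ with confidence.

Apply Lemma A.2 to the vectors $\Pi G(t)$, obtaining $\widehat P$. The list $\widehat P-P$ has rank at most $3r$ and satisfies $\|\widehat P-P\|_\pm\le9\tau$. By (1) and (3),
$$\|\widehat P-P\|_1\le|\Omega|^{1/2}\sum_t\|\widehat P_t-P_t\|_\Omega\le\sqrt{3|\Omega^0|}\,\sqrt{6r}\cdot9\tau.\qquad\Box$$

*Proof of Theorem 4.1.* We use the following fact about the semidefinite order:
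$$-B\preceq A\preceq B\quad\Longrightarrow\quad\|A\|_{\nu\nu^\top}\le\|B\|_{\nu\nu^\top}.\tag{7}$$
To see it, put $D_\nu=\operatorname{diag}(\nu)$. The difference of the squared norms is $\operatorname{tr}[D_\nu^{-1}(B-A)D_\nu^{-1}(B+A)]$, which is non-negative.

Apply Proposition A.4 to the summed graph. Let $\mathcal U$ be the column space of $\widehat M$, and put
$$\nu=|\omega|^{-1/2}\omega+|\omega|^{1/2}\mu.$$
Then $\nu\nu^\top\ge\mu\omega^\top$ entrywise, so the first part of (6) holds with confidence, with $\chi^2=CnK$.

By Condition 1, $-\overline P\preceq\sum_ts_tP_t\preceq\overline P$ for all signs. Conjugate by $I-E$, and use (7) and $(I-E)\widehat M=0$. This gives
$$\Big\|(I-E)\Big(\sum_ts_tP_t\Big)(I-E)^\top\Big\|_{\nu\nu^\top}\le\|(I-E)(\overline P-\widehat M)(I-E)^\top\|_{\nu\nu^\top}\le\chi,$$
which is the second part of (6).

If $N<\chi^2$, the estimate $0$ meets the claimed bound. Otherwise $|\nu|^2\le16|\omega|\le CN$ with confidence, because $\mathbf E|\omega|=N+n$. Proposition A.5 then gives the claimed bound for a threshold of order $\sqrt{nK+T}$.

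It remains to avoid knowing $K$ and $N$. Take as candidates $0$ and the outputs for $\tau=1,2,4,\dots$ up to $Cn\sqrt{n+T}$. There are $L\le C\log(n+T)$ of them, and with confidence one meets the bound. Select among them by (4) on a fresh copy. Each $\langle f_{bc},G-P\rangle$ has variance at most $N$, so their maximum has mean at most $L\sqrt N\le C\sqrt{(n+T)N}$. Finally, setting negative entries to zero cannot increase the error. $\Box$

## Appendix B. Proofs of Theorems 4.2 and 4.3

For non-negative arrays $x_1,\dots,x_p$ and a partition $J$ of their indices, define
$$\kappa(J;x)=\min\sum_i\|x_i-\theta_iq_{J(i)}\|_1 .$$
The minimum is over scalars $\theta_i\ge0$ and one probability array $q_u$ for each group $u$. This quantity is 1-Lipschitz in $x$ for the $\ell_1$ norm. For $x\ge0$, $\theta\ge0$ and any probability array $q$,
$$\big\|x-\|x\|_1q\big\|_1\le2\|x-\theta q\|_1.\tag{8}$$

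Consider the metric $k$-median problem for the non-zero $x_i$, with points $x_i/\|x_i\|_1$ and weights $\|x_i\|_1$. Its optimum is at most $4\min_J\kappa(J;x)$, where $J$ has at most $k$ groups. One factor 2 comes from (8). The other comes from moving each center to the nearest point of its group.

Weighted metric $k$-median can be approximated within a factor 7 in polynomial time (Charikar et al., 2002). We thus obtain a partition $\widehat J$ with at most $k$ groups and centers $q_u$ such that
$$\operatorname{cost}_k:=\sum_i\big\|x_i-\|x_i\|_1q_{\widehat J(i)}\big\|_1\le28\min_J\kappa(J;x).\tag{9}$$

*Proof of Theorem 4.2.* Let $M$ be the $n\times nT$ matrix $[P_1\cdots P_T]$, regarded as the list of its rows. We claim that
$$\kappa(J;M)\le N\mathcal E(J)\le4\kappa(J;M).\tag{10}$$
The left inequality holds because the rows of $[\Theta JP_tJ^\top\Theta^\top]_t$ are proportional within each group.

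For the right inequality, let $M'$ have the optimal rows $\theta_iq_{J(i)}$. Let $\Theta$ distribute each group in proportion to the $\theta_i$, or arbitrarily if they all vanish. Then $\Gamma=\Theta J$ is column-stochastic and $\Gamma M'=M'$. Hence $\|M-\Gamma M\|_1\le2\kappa(J;M)$. The claim follows from
$$P_t-\Gamma P_t\Gamma^\top=(P_t-\Gamma P_t)+\Gamma(P_t-\Gamma P_t)^\top.$$

Now apply (9) with $k=m$ to the rows of $[\widehat P_1\cdots\widehat P_T]$. By (10) and the Lipschitz property,
$$N\mathcal E(\widehat J_m)\le112\,N\mathcal E_m^*+116\,\|\widehat P-P\|_1 .$$
Theorem 4.1 gives the first assertion.

For the second, the normalized rows of $M$ lie in the unit ball of a $K$-dimensional normed space. For $\varepsilon\le1$, a maximal $\varepsilon$-separated subset of them has at most $(3/\varepsilon)^K$ points. Using these as centers gives $\kappa\le\varepsilon N$, and so $\mathcal E\le4\varepsilon$. Take $\varepsilon=3m^{-1/K}$. If this exceeds 1, the assertion follows from $\mathcal E\le2$. $\Box$

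*Proof of Theorem 4.3.* Apply (9) to $\widehat P_1,\dots,\widehat P_T$ for each $k$. Let $\widehat N$ be the observed number of records, which lies in $[N/2,2N]$ with confidence. Define
$$\widehat r=\min\Big\{k:\ \operatorname{cost}_k\le C_1\sqrt{k(nkd+T)\widehat N}\Big\}.$$
Comparison with the true partition gives $\operatorname{cost}_r\le28\|\widehat P-P\|_1\le CN\varrho_r$. Hence $\widehat r\le r$ if $C_1$ is large enough, and then $\operatorname{cost}_{\widehat r}\le CN\varrho_r$.

Let $\widehat z$ and $q_u$ be the labels and centers for $k=\widehat r$. By (8),
$$\sum_t\lambda_t\|W_{z(t)}-q_{\widehat z(t)}\|_1\le2\big(\operatorname{cost}_{\widehat r}+\|\widehat P-P\|_1\big)\le CN\varrho_r .$$
Call $t$ *far* if $\|W_{z(t)}-q_{\widehat z(t)}\|_1\ge\Delta/2$. The far periods have mass at most $CN\varrho_r/\Delta<\alpha N$. Thus every motif has a center at distance less than $\Delta/2$, and by separation these centers are distinct. It follows that $\widehat r=r$, that the centers are matched bijectively with the motifs, and that only far periods are mislabeled. $\Box$

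## Appendix C. Proof of Theorem 4.4

Let $\widehat N$ be the size of a first copy of the data. For each power of two $b\le2\widehat N$, retain each record of this copy with probability $1/b$, and cut $[0,1]$ at the retained times. The cuts form a Poisson process of intensity $\Lambda/b$. There are $1+N/b$ periods on average. The period $I(s)$ containing a fixed time $s$ satisfies $\mathbf E\Lambda(I(s))\le2b$.

Let $v$ be the variation measure of $s\mapsto p_s$. Replacing $p_s$ by its average over $I(s)$ costs at most
$$\sum_I\Lambda(I)v(I)=\int\Lambda(I(s))\,v(ds),$$
which has mean at most $2bV$.

The intensities $\int_Ip_s\,\Lambda(ds)$ satisfy Condition 1, with no larger $r$ or $K$. Apply Theorem 4.1 to a second copy, and normalize the estimate on each period, choosing any probability matrix where it vanishes. Call the result $\widehat p^{\,b}$. By (8), for each fixed $b$, with confidence,
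$$\frac1N\int\|\widehat p^{\,b}_s-p_s\|_1\Lambda(ds)\le C\sqrt{\frac{r(nK+N/b)}{N}}+\frac{CbV}{N}.$$

Put $T_*=\max\{1,(NV^2/r)^{1/3}\}$. The loss never exceeds 2, so the theorem is trivial if $T_*>N$ or $N\le C$. Otherwise take the power of two $b$ with $T_*\le N/b<2T_*$. With confidence it is a candidate, and its loss is at most $C\sqrt{rnK/N}+C(rV/N)^{1/3}$.

To select $b$, put $f_{b'b''}(s)=\operatorname{sign}(\widehat p_s^{\,b'}-\widehat p_s^{\,b''})$. On a third copy, minimize over $b$ the score
$$\max_{b',b''}\Big|\sum_{\text{records }(s,i,j)}\big(\langle f_{b'b''}(s),\widehat p_s^{\,b}\rangle-f_{b'b''}(s)_{ij}\big)\Big|.$$
Each sum is a Poisson integral of a function bounded by 2. Its mean is $\int\langle f_{b'b''}(s),\widehat p_s^{\,b}-p_s\rangle\Lambda(ds)$. With confidence there are $O(\log^3N)$ such sums, and by Bernstein's inequality all lie within $\eta=C\sqrt{N\log\log N}$ of their means.

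The distance between two candidates is then at most the sum of their scores plus $2\eta$. Each score is at most the candidate's unnormalized loss plus $\eta$. So the selected candidate has unnormalized loss at most three times the best, plus $4\eta$. $\Box$

## Appendix D. Proof of Theorem 4.5

*Part (a), upper bound.* For two members $P,P'$ of the model, the entries of $P-P'$ are cubic polynomials in $v=2r(nd+T)$ real parameters. Any $m\ge v$ such polynomials have at most $(Cm/v)^v$ sign patterns (Warren, 1968). The sets $\{c:P_c>P'_c\}$ therefore have VC dimension $O(v)$.

Conditioning on the number of records and applying the VC inequality (Devroye and Lugosi, 2001, Chapters 3–4) gives
$$\mathbf E\sup_{P',P''}|\langle\operatorname{sign}(P'-P''),G-P\rangle|\le C\sqrt{vN}.$$
Apply (4) with the whole model as candidates, using an approximate minimizer. When $v>N$, use the estimate $0$ instead.

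*Part (a), lower bound.* We apply Assouad's lemma to two hypercubes.

First, take the motifs $e_ke_k^\top$, $k\le r$, with coefficients $N(1+\varepsilon s_{kt})/(2rT)$, where $s_{kt}=\pm1$. Neighboring parameters are at squared Hellinger distance $O(N\varepsilon^2/(rT))$. With $\varepsilon=c\min\{1,\sqrt{rT/N}\}$, the relative risk is at least $c\varepsilon$.

Second, put $\theta=N/(9rd)$, and for $k\le r$ and $a\le d$ let
$$y_{ka}=e_a+\frac1n\sum_{i>d}(1+\varepsilon s_{kai})e_i,\qquad P_k=\theta\sum_{a\le d}y_{ka}y_{ka}^\top.$$
Let the other periods be empty. The total mass is at most $N$. For $i>d\ge a$, the $(i,a)$ entry of $P_k$ is $\theta(1+\varepsilon s_{kai})/n$. So each of the $rd(n-d)$ signs contributes separately at least $2\theta\varepsilon/n$ to the $\ell_1$ distance.

The data are sums of independent Poisson arrays with means $\theta y_{ka}y_{ka}^\top$. Flipping one sign changes one row and one column of one such array. These have total intensity $O(\theta/n)$ and change by factors $1+O(\varepsilon)$. The squared Hellinger distance is thus $O(\theta\varepsilon^2/n)$. With $\varepsilon=c\min\{1,\sqrt{rdn/N}\}$, the relative risk is at least $c\varepsilon$. The two hypercubes together prove (a).

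*Part (b).* We first construct a kernel $f$ on a finite set of types. For $d=2$, let $f(x,x')=xx'$ on $\{\pm1\}$. For $d\ge3$, let $q$ be the largest power of two with $q-1\le d$. Let $H$ be the Sylvester–Hadamard matrix of order $q$ with its first row and column removed, and put
$$f=H+\sqrt q\,I-\frac{\mathbf 1\mathbf 1^\top}{\sqrt q+1}.$$
The matrix $H+\sqrt q\,I$ has its spectrum in $[0,2\sqrt q]$, and $\mathbf 1$ is an eigenvector with eigenvalue $\sqrt q-1$.

In both cases $f\succeq0$, $f\mathbf 1=0$, and every entry satisfies $f\ge-4/3$ and $|f|\ge2/3$. Write $f(x,x')=\langle y(x),y(x')\rangle$ with $y(x)\in\mathbb R^d$. For a uniform type, $y$ has mean zero and covariance at most $(5/\sqrt d)I$.

For each $k\le r$, give the vertices independent uniform types, and let $Y_k$ have the corresponding vectors $y$ as its rows. Draw the labels $z(t)$ independently and uniformly from $\{1,\dots,r\}$, and put
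$$P_t=\lambda\big(\mathbf 1\mathbf 1^\top+\varepsilon Y_{z(t)}Y_{z(t)}^\top\big).$$
These matrices are non-negative and positive semidefinite. They have rank at most $d$, because there are at most $d$ types. Also $\|P-P^0\|_1\ge2\varepsilon N/3$, and $\|P\|_1/N-1$ is non-negative with mean $O_d(1/n)$.

In (5) we have $Z=\lambda\varepsilon^2\sum_t\|Y_{z(t)}^\top Y'_{z'(t)}\|_F^2$. Put $\Sigma=\sum_{k,l}\|Y_k^\top Y_l'\|_F^2$. Given the types, the $T$ summands are independent, lie in $[0,\Sigma]$, and have mean $\Sigma/r^2$. A sum of independent $[0,1]$-valued variables with total mean $u$ has $m$th moment at most $(u+m)^m$. Hence, for $m\le T/r^2$,
$$\mathbf EZ^m\le(2\lambda\varepsilon^2T/r^2)^m\,\mathbf E\Sigma^m.$$

Next, $\Sigma=\|\sum_iy_i\otimes y_i'\|^2$, where $y_i\in\mathbb R^{rd}$ concatenates the $r$ vectors of vertex $i$. The summands are independent and centered. They have covariance at most $(25/d)I$ and norm at most some $b_{r,d}$. Use a $1/2$-net of the sphere with at most $5^{r^2d^2}$ points, and apply Bernstein's inequality at each point. This gives
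$$\mathbf E\Sigma^m\le5^{r^2d^2}\big(Cmn/d+Cb_{r,d}^2m^2\big)^m .$$
For $m\le c_{r,d}\min\{n,T\}$ the first term in the bracket dominates. Since $m^m\le e^mm!$,
$$\frac{\mathbf EZ^m}{m!}\le5^{r^2d^2}\Big(\frac{CN\varepsilon^2}{r^2dn}\Big)^m,$$
with $C$ absolute. Summing the geometric series proves (b).

*Part (c).* Fix two periods $t\ne t'$, and condition on all labels other than $z(t)$. Couple the cases $z(t)=1$ and $z(t)=2$ so that the other graphs agree and $G(t)$ has the same number of records in both.

Suppose that, in both cases, the records of $G(t)$ fall on distinct pairs that no other graph uses. Then the two matrices $X$ differ by a permutation of rows. In each case, the expected number of pairs of records that share a vertex pair and involve $G(t)$ is at most $(N/T)\cdot N\beta/n^2$. The two laws of the output are therefore within total variation $2\beta N^2/(n^2T)$.

The rule thus decides correctly whether $z(t)=z(t')$ with probability at most $1/2+\beta N^2/(n^2T)$. Averaging over pairs of periods proves (c). $\Box$

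## Appendix E. Proof of Theorem 4.6

*Part (a).* As in Appendix A, the final selection includes the candidate $0$. We may therefore assume that $N\ge C_1K^2(n+T)$ with $C_1$ large.

Discard the periods that are empty in a spare copy of the data, and estimate them by zero. Their expected mass is $\sum_t\lambda_te^{-\lambda_t}\le T$. With confidence, this adds at most $CT\le C\sqrt{NT}$ to the error and leaves mass at least $N/2$. From now on, sums over $t$, including $\overline P$, refer to the retained periods unless stated otherwise.

Put $u_t=P_t\mathbf 1/\lambda_t$. Then $P_t\preceq\lambda_tu_tu_t^\top$, since otherwise $P_t$ would be positive definite on a plane containing $\mathbf 1$. Hence $\pm P_t\preceq2\lambda_tu_tu_t^\top-P_t$. With $B=\sum_t\lambda_tu_tu_t^\top$, this gives
$$-(2B-\overline P)\preceq\sum_ts_tP_t\preceq2B-\overline P.\tag{11}$$

Apply Proposition A.4 to the summed graph, obtaining $(\widehat M,\mu,\omega)$. Apply it also to the matrix of out-degrees by period, obtaining $(\widehat Q,\mu',\omega')$. The mean $Q$ of that matrix has columns $\lambda_tu_t$ and rank at most $K$. Let $\mathcal U$ be the sum of the column spaces of $\widehat M$ and $\widehat Q$, so that $\dim\mathcal U\le4K$.

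Let $w_j$ be one plus the out-degree of vertex $j$, over all periods, in another copy. Let $\delta_j$ be the mean of that degree, and put
$$\nu=|w|^{-1/2}(\omega+w)+|w|^{1/2}(\mu+\mu').$$
Then $\nu\nu^\top$ dominates both $\mu\omega^\top$ and $\mu'w^\top$ entrywise, and $|\nu|^2\le CN$ with confidence.

Let $U$ have columns $u_t$. Since $B=QU^\top$ and $(I-E)\widehat Q=0$, Cauchy–Schwarz in each row gives
$$\|(I-E)B\|^2_{\nu\nu^\top}\le\|(Q-\widehat Q)U^\top\|^2_{\mu'w^\top}\le\|Q-\widehat Q\|^2_{\mu'\omega'^\top}\sum_t\omega_t'\|u_t\|_w^2 .$$
Period $t$ is retained with probability at most $\min\{1,\lambda_t\}$, and then $\mathbf E\omega_t'=1+\lambda_t$. The last sum therefore has mean at most
$$2\sum_{\text{all }t}\sum_j\frac{(P_t\mathbf 1)_j^2}{\delta_j\lambda_t}\le2K,$$
where terms with zero denominator are omitted. The final inequality holds because the matrix with entries $(P_t\mathbf 1)_j/\sqrt{\delta_j\lambda_t}$ has rank at most $K$ and, by Cauchy–Schwarz, operator norm at most 1.

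So, with confidence,
$$\|(I-E)B\|_{\nu\nu^\top}^2\le CK^2(n+T),\qquad\|\overline P-\widehat M\|_{\nu\nu^\top}^2\le CnK.$$
By (11) and (7), condition (6) holds with $\chi^2=CK^2(n+T)$. Proposition A.5 and the selection step of Appendix A complete the proof.

*Part (b).* Let $P_t=\lambda(\mathbf 1\mathbf 1^\top+\varepsilon s_t\sigma\sigma^\top)$, where $s\in\{\pm1\}^T$ and $\sigma\in\{\pm1\}^n$ are uniform. Each $P_t$ has at most two positive eigenvalues and at most one negative eigenvalue.

Here $Z=\lambda\varepsilon^2\langle s,s'\rangle\langle\sigma,\sigma'\rangle^2$. By Khintchine's inequality,
$$\frac{\mathbf E|Z|^m}{m!}\le\frac{(C\lambda\varepsilon^2m^{3/2}n\sqrt T)^m}{m!}\le\Big(\frac{C\varepsilon^2N\sqrt m}{n\sqrt T}\Big)^m .$$
Under the stated condition this is at most $2^{-m}$ for $m\le D$, and (5) gives the result. $\Box$

## Appendix F. Algorithm Listing

**Algorithm 1** (estimation under Condition 1). Steps 1–2, Step 4 and Step 5 use separate parts of the records.

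1. From two copies of the summed graph, compute $\widehat M,\mu,\omega$ as in Proposition A.4.
2. Let $\mathcal U$ be the column space of $\widehat M$, and put $\nu=|\omega|^{-1/2}\omega+|\omega|^{1/2}\mu$.
3. Apply Lemma A.3 to $\widehat M_++\nu\nu^\top$ and $\mathcal L$, obtaining $\Omega$.
4. Project each graph $\Omega$-orthogonally onto $\mathcal L$. Apply Lemma A.2 to the projections, for $\tau=1,2,4,\dots$ up to $Cn\sqrt{n+T}$.
5. Select among these outputs and $0$ by (4). Set negative entries to zero, and rescale to undo the splitting.
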